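# Rigidity and Universality of Evolutionary Games at Finite Selection Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Moran process in which only $s$ random pairs play between reproduction events, with positive payoffs and no background fitness, in the limit of large populations. For two strategies we find the phase portrait of every game $A$ at every $s$: it is that of the replicator equation for $A-(A+A^{T})/2s$. For many strategies the behavior at different time scales can be prescribed independently, even when both players always earn the same payoff. Choose finitely many values $s\ge2$, and for each of them any smooth selection dynamics in which absent types can invade. A single game reproduces each of these dynamics, to any accuracy and up to the unit of time, on a manifold that attracts all interior orbits. At every other $s\ge 2$, round robin included, its interior orbits converge to one fixed equilibrium.

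---

The replicator equation, the reference model of evolutionary game theory [1], rests on a separation of time scales: payoffs are averaged over very many encounters before selection acts. Roca, Cuesta and Sánchez [2] removed this separation from the frequency-dependent Moran process [3] by letting only $s$ pairs play between reproduction events. They analyzed $s=1$ and the round-robin limit $s\to\infty$ for $2\times2$ games, evaluated intermediate values numerically, and found that equilibria can move, disappear or lose stability [2,4,5]. Other ways of sampling payoffs also alter the predictions [6–8]. Two questions remain. What does a given game do at a general $s$? And how far does its behavior at some time scales constrain its behavior at another?

In this Letter we answer the first question for two strategies and the second for games with no bound on the number of strategies, in both cases for large populations. With two strategies, the phase portrait is decided by two explicit linear inequalities. They are Schaffer's conditions [9] for a population of size $2s$, and the associated matrix was obtained by Hilbe [10] for a different, linear model of competition in groups. Here the drift is a polynomial of degree up to $2s$, and the point is that it never produces additional equilibria.

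With many strategies we prove a universality theorem in the tradition of Smale [11]. Andrade, Frongillo and Piliouras [12] showed that replicator dynamics in general matrix games can approximate arbitrary flows over finite times on suitable invariant sets. Our theorem concerns games whose replicator dynamics always converges. It describes the limit of every interior orbit, and it controls all $s\ge2$ at once. The last feature has a static analogue in the dice of Buhler, Graham and Hales [13], whose ranking changes arbitrarily with the number of rolls.

Let $A=(a_{\alpha\beta})$ be a payoff matrix with positive entries. In each round, $s$ pairs are drawn independently from a population of $N$ individuals and play. One individual is then chosen in proportion to its payoff in that round, and a copy of it replaces a uniformly chosen individual. Let $F_\alpha$ be the payoff collected by strategy $\alpha$, and $F=\sum_\alpha F_\alpha$. As $N\to\infty$, with $N$ rounds per unit time, the frequencies follow [14]

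$$\dot x_\alpha=E(F_\alpha/F)-x_\alpha ,\tag{1}$$

where the $2s$ players are independent draws from $x$. For $s=\infty$ this is the adjusted replicator equation $\dot x_\alpha=x_\alpha[(Ax)_\alpha/(x\cdot Ax)-1]$. A solution is *interior* if all strategies are present.

We begin with two strategies. Let $x$ and $y=1-x$ be their frequencies, and put

$$A=\begin{pmatrix}a&b\\c&d\end{pmatrix},\qquad
\lambda_0=(s-1)(b-d)+\frac{b-c}{2},\qquad 
\lambda_1=(s-1)(a-c)+\frac{b-c}{2}.$$

**Theorem 1.** *For all $a,b,c,d>0$ and every integer $s\ge1$, Eq. (1) behaves as follows.*

*I. If $\lambda_0\lambda_1\ge0$, then $\dot x$ has the sign of $\lambda_0+\lambda_1$ throughout $(0,1)$. It vanishes identically if $\lambda_0=\lambda_1=0$.*

*II. If $\lambda_0<0<\lambda_1$, there is exactly one interior equilibrium $x^*$. It is hyperbolic and repelling.*

*III. If $\lambda_1<0<\lambda_0$, there is exactly one interior equilibrium $x^*$. It is hyperbolic and attracts all of $(0,1)$.*

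*Thus the phase portrait is that of the replicator equation for $A-(A+A^T)/2s$, up to the position of $x^*$.*

*Proof.* Put $v=(b+c)/2$, $\theta=(b-c)/(b+c)$ and $\sigma=a+d-b-c$, so that $\lambda_1-\lambda_0=(s-1)\sigma$. For $s=1$ we have $\dot x=\theta xy$, so assume $s\ge2$. By relabeling the strategies we may assume $a\ge d$.

Let $I,J,L$ count the pairs of kinds 11, 12 and 22, and let $T=aI+vJ+dL$. Then $F_1/F=(aI+bJ/2)/T$ and $sx=E(I+J/2)$. Using $s=I+J+L$ gives

$$s\dot x=E\,\frac{\tfrac12J\,[(a-v)I+(v-d)L+s\theta v]+(a-d)IL}{T}.$$

Rematching a pair 11 and a pair 22 into two mixed pairs shows that $4E(IL/T)=E[J(J-1)/(T+\sigma)]$. Indeed, both sides equal $4s(s-1)x^2y^2E[1/(a+d+S')]$, where $S'$ is the contribution of $s-2$ pairs to $T$.

Every term now has a factor $J$, so we can single out one mixed pair, which produces a factor $2sxy$. From here on $I,J,L$ count the other $s-1$ pairs, and $T=v+aI+vJ+dL$. We obtain

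$$\dot x=xy\,E\left[\frac{(a-v)I+(v-d)L+s\theta v}{T}+\frac{(a-d)J}{2(T+\sigma)}\right]
=xy\,E\,\frac{\lambda_0+\sigma Z/2}{T},$$

where

$$K=2I+J,\qquad Z=K-\frac{(a-d)J}{T+\sigma}.$$

Fractions with numerator $J=0$ are read as zero. For $J\ge1$ we have $T+\sigma\ge a+d+(J-1)v$, and hence $0\le Z\le2s-2$.

Let $\langle\cdot\rangle$ denote expectation under the law reweighted by $1/T$, and put $\gamma=\langle Z\rangle/(2s-2)$. Then

$$\dot x=xy\,E(1/T)\,[(1-\gamma)\lambda_0+\gamma\lambda_1].\tag{2}$$

Here $\gamma(0)=0$, $\gamma(1)=1$, and $0<\gamma<1$ in between. This proves I, and the existence of an equilibrium in II and III. Moreover,

$$xy\,\frac{d\langle Z\rangle}{dx}=\langle KZ\rangle-\langle K\rangle\langle Z\rangle .$$

Uniqueness and hyperbolicity follow whenever this covariance is positive. There are three cases.

*Case $v\ge a$.* Here $0\le K-Z<1$. Since $K$ is an integer, a larger $K$ always comes with a larger $Z$, and the covariance is positive.

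*Case $d\le v\le a$.* Order the kinds of pairs as $22<12<11$. Then $T$ is a sum of nondecreasing functions of the individual pairs. Since $-\log$ is convex, the reweighted law is log-supermodular. By the FKG inequality [15], any two nondecreasing functions have nonnegative covariance under such a law.

Raising one pair by one step increases $K$ by 1 and increases $K-Z$ by at most $(a-d)/(a+d)$. Hence $Z-2dK/(a+d)$ is nondecreasing. The covariance of $K$ and $Z$ is therefore at least $2d/(a+d)$ times the variance of $K$.

*Case $v<d$.* Now $\sigma>0$, so III cannot occur. We show directly that every interior equilibrium has $d\dot x/dx>0$, which implies uniqueness. For $t>0$ put $U=e^{-at}$, $V=e^{-vt}$, $W=e^{-dt}$, and

$$M=x^2U+2xyV+y^2W,\qquad \Lambda=-\partial_tM,\qquad \phi=\frac{ax^2U+bxyV}{\Lambda}.$$

Writing reciprocals as Laplace integrals gives $E(F_1/F)=\int\phi\,d\pi_0$, where $d\pi_0=s\Lambda M^{s-1}dt$ is a probability measure. Thus

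$$\dot x=x(su-1),\qquad u=\int_0^\infty(axU+byV)M^{s-1}dt .$$

Integrating by parts, define

$$D_a=\int_0^\infty(aU-vV)M^{s-1}dt=(s-1)\int_0^\infty(V-U)\Lambda M^{s-2}dt .$$

Define $D_d$ in the same way with $d,W$ in place of $a,U$, and let $D_0=\int_0^\infty vVM^{s-1}dt$. Then $\rho=D_d/D_a\in(0,1]$ and $\dot x=sxy(xD_a-yD_d+\theta D_0)$. At an equilibrium,

$$\int\phi\,d\pi_0=x,\qquad \theta D_0=D_a(\rho y-x).\tag{3}$$

Let $\pi_a$ and $\pi_d$ be the probability measures with densities proportional to $(V-U)\Lambda M^{s-2}$ and $(V-W)\Lambda M^{s-2}$. Let $\phi_a$ and $\phi_d$ be the means of $\phi$ under them. Differentiating $u$, and using $\partial_xM=2y(V-W)-2x(V-U)$ and (3), we find

$$\frac{u'}{D_a}=1+x-\rho y-2\phi_a+\frac{2\rho y}{x}\,\phi_d .\tag{4}$$

Two facts control this expression. First, $(V-U)/M$ and $(V-W)/(V-U)$ are nondecreasing in $t$. So $\pi_0,\pi_a,\pi_d$ increase in the likelihood-ratio order, and hence stochastically.

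Second, $\partial_t\phi$ has the sign of

$$bdy^2(d-v)-acx^2(a-v)\,U/W-adxy(a-d)\,U/V,$$

which is nondecreasing in $t$. So $\phi$ decreases up to some $t_*\in[0,\infty]$ and increases afterwards. Its limit at infinity is $(1+\theta)/2$.

Suppose $\theta\ge0$. Write $\phi=\phi_\downarrow+\phi_\uparrow$ with $\phi_\downarrow(t)=\phi(\min(t,t_*))$. Both parts are monotone and nonnegative, so

$$\phi_a\le\int\phi_\downarrow\,d\pi_0+\int\phi_\uparrow\,d\pi_d<x+\phi_d .$$

By (3), $x\le\rho y\le y$. Hence (4) is at least $2(x+\phi_d-\phi_a)>0$.

Suppose $\theta<0$, and let $\mu=\max(x,1/2)$. The function $\phi-\mu$ is negative after some $t_0\ge0$ and nonnegative before it. With $\ell=d\pi_a/d\pi_0$, which is nondecreasing, we get $\phi_a-\mu\le\ell(t_0)(x-\mu)\le0$. Hence (4) exceeds $1+x-\rho y-2\mu=\min(x,y)-\rho y$. This is nonnegative, because $\rho\le1$ and, by (3), $\rho y<x$.

Finally, the payoff advantages of strategy 1 at $x=0$ and $x=1$ in the game $A-(A+A^T)/2s$ are $\lambda_0/s$ and $\lambda_1/s$. ∎

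The classification carries over to the stochastic process.

**Corollary.** *Fix the game, $s$ and $x\in(0,1)$, start with $\lfloor xN\rfloor$ individuals of type 1, and let $N\to\infty$. In case I their fixation probability tends to 1 if $\lambda_0+\lambda_1>0$ and to 0 if $\lambda_0+\lambda_1<0$. In case II it tends to 1 for $x>x^*$ and to 0 for $x<x^*$. In case III the mean absorption time from $\lfloor x^*N\rfloor$ grows at least exponentially with $N$.*

*Proof.* Let $\Phi(x)=E(F_1/F)$, and define $\Psi$ by $\Psi(0)=0$ and $\Psi'=\log[x(1-\Phi)/(y\Phi)]$. The polynomials $\Phi/x$ and $(1-\Phi)/y$ are positive on $[0,1]$, and their finite-$N$ counterparts differ from them by $O(1/N)$.

Hence the products $\Pi_j=\prod_{i=1}^jP_{i,i-1}/P_{i,i+1}$ of transition probabilities are within constant factors of $e^{N\Psi(j/N)}$. The fixation probability from $n$ is $\sum_{j<n}\Pi_j/\sum_{j<N}\Pi_j$ [16]. Since $\Psi'$ and $\dot x$ have opposite signs, $\Psi$ has a unique maximum in the first two cases, which gives the limits.

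In case III, $\Psi$ has its unique minimum at $x^*$. The same formula, applied on either side of $\lfloor x^*N\rfloor$, shows that absorption before a return to that state is exponentially unlikely. ∎

The examples of [2] now have exact thresholds.

| Game | $(a,b,c,d)$ | Strategy 2 wins for | Otherwise |
|---|---|---|---|
| Harmony | $(1,\,0.25,\,0.75,\,0.01)$ | $s\le2$ | strategy 1 wins |
| Stag-Hunt | $(1,\,0.01,\,0.8,\,0.2)$ | $s\le2$ | bistability |
| Snowdrift | $(1,\,0.2,\,1.8,\,0.01)$ | $s\le5$ | coexistence |

In general, if $a\ne c$ and $b\ne d$, the round-robin portrait holds as soon as

$$s>1+\max\left\{\frac{c-b}{2(b-d)},\ \frac{c-b}{2(a-c)}\right\}.$$

This crossover involves only the payoffs. As $s$ decreases, both $\lambda_i/(s-1)$ move in the direction of the sign of $b-c$, which proves for phase portraits the skew-diagonal rule reported in [2]. Also, since $\lambda_1-\lambda_0=(s-1)\sigma$, no game is bistable at one time scale and has stable coexistence at another.

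The description by $A-(A+A^T)/2s$ already fails for three strategies. Take the matrix with rows $(1,9,4)$, $(9,1,4)$, $(4,4,1)$ and $s=2$. At the equilibrium $(\frac12,\frac12,0)$ the third strategy grows at rate $\frac45+\frac4{13}-1>0$, although it cannot invade in the modified game $A/2$.

This example is a *partnership game*, meaning $A=A^T$. Such games also describe constant viabilities at one diploid locus, with $s$ zygotes competing for each vacancy. They are neutral at $s=1$. At $s=\infty$, Fisher's fundamental theorem makes the mean payoff increase, and every orbit converges [1,17]. We now show that between these limits their dynamics is essentially arbitrary.

Let $\Delta$ be the simplex of $m\ge2$ types. For a smooth fitness function $g:\Delta\to\mathbb R^m$, write $\mathrm{Rep}(g)$ for the equation

$$\dot p_i=p_i\,[g_i(p)-p\cdot g(p)] .$$

Call $g$ *protected* if $g_i(p)>p\cdot g(p)$ whenever $p_i=0$. This is a condition on the boundary only. Any smooth vector field $X$ on the interior of $\Delta$ agrees with such an equation on a given compact set: use a cutoff to interpolate between $g_i=X_i/p_i$ and $g_i=-p_i$.

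**Theorem 2.** *Let $\mathcal S\subset\{2,3,\dots\}$ be finite, and let $g^s$ be a protected fitness function on $\Delta$ for each $s\in\mathcal S$. Let $k\ge1$ and $\delta>0$. There exist a finite partnership game with positive payoffs within $\delta$ of 1, $m$ disjoint sets of its strategies (phenotypes), and a state $x^*$, with the following properties.*

*(a) For each $s\in\mathcal S$, every interior solution of (1) approaches a compact invariant manifold $\mathcal M_s$. On $\mathcal M_s$ the phenotypes make up more than $1-\delta$ of the population, and their relative frequencies define a $C^k$ diffeomorphism $p:\mathcal M_s\to\Delta$. After a constant rescaling of time, $p$ obeys $\mathrm{Rep}(\tilde g^s)$ with $\|\tilde g^s-g^s\|_{C^k}<\delta$.*

*(b) For every $s\in\{2,3,\dots,\infty\}\setminus\mathcal S$, every interior solution of (1) converges to $x^*$.*

The proof has four steps. We reduce to quadratic fitness, build a background game, realize any quadratic fitness at one time scale, and then let the time scale choose among several such realizations. The letters of the previous proofs are now free for reuse, and $c,C$ denote positive constants.

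*Step 1: reduction to quadratic fitness.* Using fast variables to compute a polynomial is a classical device of chemical kinetics [18]. We need a version with global control.

**Lemma 1.** *Given a protected $g$, there are a simplex $\Sigma$ with $m$ principal types and some auxiliary types, a quadratic fitness function $G$ on $\Sigma$, a compact set $\mathcal K$ in the interior of $\Sigma$, and $\delta_1>0$ such that:*

*(i) Every interior solution of $\mathrm{Rep}(G)$ eventually stays in $\mathcal K$, even if time-dependent errors of size at most $\delta_1$ are added to the fitnesses.*

*(ii) If $\tilde G$ is a polynomial of any fixed degree with coefficients close enough to those of $G$, then $\mathrm{Rep}(\tilde G)$ has a compact invariant manifold containing every compact invariant subset of $\mathcal K$. With the principal types as phenotypes, this manifold has the properties in the last two sentences of Theorem 2(a).*

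*Proof.* At the cost of an error $\delta/2$ in $C^k$, assume that $g$ is a protected polynomial of degree at most $D$, with $D\ge1$. The auxiliary types are the nonempty words $\omega$ of length at most $D$ in the letters $1,\dots,m$. Define

$$r^*_\emptyset=1,\qquad r^*_{i\omega}(p)=1+\tfrac12p_i\,r^*_\omega(p).$$

The leading term of $r^*_\omega$ is a nonzero multiple of the monomial spelled by $\omega$. Hence $g_i(p)=\ell_i(r^*(p))$ for some affine functions $\ell_i$.

Let the principal types have frequencies $y_i=Yp_i$, where $Y$ is their total. Let $\omega$ have frequency $\kappa r_\omega$, where $\kappa$ is small, and put $r_\emptyset=1$. Set

$$G_i=\kappa^2\ell_i(r),\qquad G_{i\omega}=1+\tfrac12y_ir_\omega-r_{i\omega},\qquad\delta_1=\kappa^3 .$$

The constants below do not depend on $\kappa$. Since $\sum y_ir_\omega r_{i\omega}\le1+|r|^2$,

$$\frac{\dot Y}{Y}=-\kappa\sum_\omega r_\omega G_\omega+O\big(\kappa^2(1+|r|)\big)\ge\kappa\left[\tfrac12|r|^2-C(1+|r|)\right].$$

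So $\sum_\omega r_\omega=(1-Y)/\kappa$ is eventually bounded by a constant. From then on,

$$\dot p_i=\kappa^2p_i\,[\ell_i(r)-p\cdot\ell(r)+O(\kappa)],\qquad
\dot r_{i\omega}=r_{i\omega}\,[1+\tfrac12p_ir_\omega-r_{i\omega}+O(\kappa)].\tag{5}$$

If $r_\omega=r_\omega^*+O(\kappa)$, then $\xi=1/r_{i\omega}$ obeys $\dot\xi=1-(r^*_{i\omega}+O(\kappa))\xi$. Here $r^*_{i\omega}\ge1$ varies at speed $O(\kappa^2)$. By induction on word length, eventually $|r-r^*(p)|\le C\kappa$. Since $g$ is protected, (5) then gives $p_i\ge c$ for all $i$ eventually. These inequalities define $\mathcal K$ and prove (i).

For (ii) we use Fenichel's theorem [19] in the following form. Suppose that a system $\dot p=0$, $\dot r=f(p,r)$ has a smooth graph of equilibria $r=r^*(p)$ over a neighborhood of $\Delta$, along which all eigenvalues of $\partial_rf$ have negative real part. Then the graph over $\Delta$ has a neighborhood $\mathcal U$ with this property: every sufficiently $C^{k+1}$-close vector field has a locally invariant graph $r=\tilde r(p)$ containing all compact invariant subsets of $\mathcal U$. Moreover, $\tilde r\to r^*$ in $C^k$ as the perturbation vanishes.

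At $\kappa=0$, system (5) satisfies the hypothesis, because $\partial_rf$ is triangular with diagonal entries $-r^*_\omega$. Take $\kappa$ small, so that in particular $\mathcal K\subset\mathcal U$, and then take $\tilde G$ close to $G$. The part of the graph over $\Delta$ is invariant, because $\dot p_i$ has a factor $p_i$. On it $Y=1-O(\kappa)$. The principal fitnesses divided by $\kappa^2$ are as close to $\ell(r^*(p))=g(p)$ in $C^k$ as we wish. ∎

Apply Lemma 1 to each $g^s$, and let $M$ bound the numbers of types that result.

*Step 2: the background game.* For a partnership game, (1) reads

$$\dot x_\alpha=x_\alpha[(Hx)_\alpha-1],\qquad H_{\alpha\beta}=h_x(a_{\alpha\beta}),\qquad h_x(w)=(1+\tau)\,E\frac{w}{\tau w+\bar S}.\tag{6}$$

Here $\tau=1/(s-1)$, and $\bar S$ is the average payoff of $s-1$ independent random pairs. For $s=\infty$ we have $\tau=0$ and $\bar S=x\cdot Ax$. Always $x\cdot Hx=1$. The concavity of $h_x$ expresses the selection against variance described by Gillespie [20].

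All our payoffs will lie in $[\frac12,2]$. There, uniformly in $s$, we have $\frac1{16}\le h_x'\le8$ and $h_x''$ is bounded. Also, changing the payoff of a random pair by $\zeta$ in mean changes $h_x$ by $O(\zeta)$ in $C^1$, again uniformly in $s$.

Each strategy will carry a *tag* in a group $\mathbb Z_2\times\dots\times\mathbb Z_2$ of order $n$. Fix a small $\eta>0$, put $w_j=1+2^{-j-8}\eta$, and choose distinct nonzero tags $\mu_1,\dots,\mu_R$. Define

$$w(0)=1-\eta,\qquad w(\mu_j)=w_j,\qquad w(\mu)=1\ \text{ otherwise}.$$

In the background game, tags $\mu$ and $\nu$ both earn $w(\mu+\nu)$. We have $h_x(1)-h_x(1-\eta)\ge\eta/16$, whereas $\sum_j[h_x(w_j)-h_x(1)]\le\eta/32$. Therefore

$$\sum_{\mu,\nu}h_x(w(\mu+\nu))\,\xi_\mu\xi_\nu\le-c|\xi|^2\qquad\text{whenever }\sum_\mu\xi_\mu=0.\tag{7}$$

This uses only the bounds on $h_x'$. Let $z_\mu$ be the frequency of tag $\mu$, and $z^\perp_\mu=z_\mu-1/n$.

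**Lemma 2.** *Suppose that (7) holds and all tags are present. Suppose that the fitness of every strategy with tag $\mu$ is eventually within a small $\zeta$ of $\sum_\nu h_x(w(\mu+\nu))z_\nu$. Then eventually $|z^\perp|\le C\zeta$, with $C$ depending only on $n$ and the constant in (7).*

*Proof.* The matrix in (7) has constant row sums, so

$$\frac{d}{dt}\,\frac1n\sum_\mu\log z_\mu\ge c|z^\perp|^2-C\zeta|z^\perp| .$$

The function on the left has a unique, nondegenerate maximum at $z^\perp=0$. The orbit therefore enters, and stays in, a superlevel set of diameter $O(\zeta)$. ∎

Let $h$ denote $h_x$ for the background game with uniform tags. For functions $u,u'$ of the tag, define

$$L_s(u)=\frac1n\sum_\mu h'(w(\mu))u(\mu),\qquad Q_s(u)=\frac1{2n}\sum_\mu h''(w(\mu))u(\mu)^2,$$

and, for finite $s$,

$$B_s(u,u')=\frac{s(s-1)}{n^2}\sum_{\mu,\nu}u(\mu)u'(\nu)\,E\frac{w(\mu)-w(\nu)-S'}{(w(\mu)+w(\nu)+S')^3}.$$

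Here $S'$ is a sum of $s-2$ values of $w$ at independent uniform tags. The form $B_s$ measures how the payoff of a competing pair changes the value of one's own payoff. It is not symmetric, and this is what destroys the gradient structure. Note that $B_2$ is antisymmetric. Let $1_j$ be the indicator function of $\mu_j$.

**Lemma 3.** *One can choose $R$ and $n$ so that the following hold.*

*(i) For each $q\in\mathcal S$ there is a function $\psi_q$ with $L_q(\psi_q)>1$ and $L_s(\psi_q)<-1$ for every other $s\in\{2,3,\dots,\infty\}$.*

*(ii) For each $s\in\mathcal S$, the functionals $L_s$, $B_s(1_j,\cdot)$ and $B_s(\cdot,1_j)$, with $1\le j\le2M+3$, are linearly independent. For $s=2$ the last family is omitted.*

*Proof.* As $n\to\infty$ with $R$ fixed, the payoff of a random pair tends to 1 in mean. Hence

$$nL_s(1_j)\to\frac{1+\tau}{(1+\tau w_j)^2}\quad\text{uniformly in }s,\qquad n^2B_s(1_i,1_j)\to s(s-1)\,b(w_i,w_j),$$

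where $b(w,w')=(w-w'-s+2)/(w+w'+s-2)^3$. It suffices to prove the corresponding statements for these limits and some finite $R$.

The functions $\tau\mapsto(1+\tau)/(1+\tau w_j)^2$, $j\ge1$, span a dense subspace of $C[0,1]$. Indeed, suppose a signed measure $\varpi$ annihilates them all. Then $\int(1+\tau)(1+\tau w)^{-2}d\varpi$ is analytic for $w>-1$ and has zeros accumulating at 1, so it vanishes. Expanding at $w=0$ shows that all moments of $(1+\tau)\varpi$ vanish, so $\varpi=0$.

The point $1/(q-1)$ is isolated among the possible values of $\tau$. So some continuous function equals 2 there and $-2$ at all the other values. Approximating it gives (i).

For (ii), consider the rational functions $(1+\tau w)^{-2}$, $b(w_j,w)$ and $b(w,w_j)$ of $w$. They vanish at infinity, and their only poles are at $1-s$ and $2-s-w_j$, respectively. The two that share a pole are not proportional when $s>2$. So these functions are linearly independent, with the last family omitted if $s=2$. A nonzero rational function has finitely many zeros, so they remain independent on $\{w_1,\dots,w_R\}$ for large $R$. ∎

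Fix $R$ and $n$. Both (7) and Lemma 3(ii) persist under small changes of the function $w$.

*Step 3: one time scale.* Fix $s\in\mathcal S$ and a function $w$ for which (7) and Lemma 3(ii) hold, and drop the subscript $s$. Let $G$, $\Sigma$, $\mathcal K$, $\delta_1$ come from Lemma 1 for $g^s$. In this step $i,j,l$ range over all types of $\Sigma$. Using $\sum_iy_i=1$, write $G_i(y)=\sum_{j,l}G_{ijl}y_jy_l$ with $G_{ijl}=G_{ilj}$.

Define a function $\chi$ of the tag by

$$h'(w(\mu))\chi(\mu)=1-n\,\mathbf 1_{\{\mu=0\}},$$

so that $L(\chi)=0$. In the span of $1_1,\dots,1_{2M+3}$, the conditions $L(e)=B(e,\chi)=B(\chi,e)=0$ leave dimension at least $2M$. This space has an $M$-dimensional subspace on which the alternating form $B-B^T$ vanishes. Choose independent vectors $e_i$ in it, one for each type. Then $B(e_i,e_j)=B(e_j,e_i)$. By Lemma 3(ii) there are functions $e'_j$ with

$$L(e_j')=0,\qquad B(e_i,e'_j)=-B(e'_j,e_i)=\delta_{ij}.$$

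Put $P_{ijl}=-\frac12(G_{jil}+G_{lij})$ and $P_{jl}=\sum_iP_{ijl}e'_i$. Then $P_{jl}=P_{lj}$, and

$$P_{ijl}-P_{jil}-P_{lij}=G_{ijl}.\tag{8}$$

For a large constant $C_0$ and a small $\varepsilon$, set

$$u^0_{ij}=\varepsilon^2(e_i+e_j)+\varepsilon^3(P_{ij}+C_0\delta_{ij}\chi),\qquad
u_{ij}=u^0_{ij}-\frac{Q(u^0_{ij})+2\varepsilon^4B(e_i,e_j)}{L(1)} .$$

The subtracted term is a constant function of the tag, of size $O(\varepsilon^4)$. Consider the partnership game in which strategies $(i,\mu)$ and $(j,\nu)$ both earn $(w+u_{ij})(\mu+\nu)$.

Write $y_i=\sum_\mu x_{i\mu}$, $x^\parallel_{i\mu}=y_i/n$ and $x^\perp=x-x^\parallel$. By symmetry, the *diagonal* $x^\perp=0$ is invariant.

**Lemma 4.** *For a suitable $C_0$ and all small $\varepsilon$, the dynamics on the diagonal, in the time $\varepsilon^5t$, is $\mathrm{Rep}(\tilde G)$. Here $\tilde G$ is a polynomial of degree at most $2s$ whose coefficients differ from those of $G$ by $O(\varepsilon)$. Every limit point of an interior solution lies on the diagonal and has $y\in\mathcal K$. This remains true if errors tending to zero as $t\to\infty$ are added to the fitnesses.*

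*Proof.* On the diagonal, the fitness of type $i$ is the expectation of $sW_1/(W_1+\dots+W_s)$. Here $W_1$ is its own payoff, and the others are the payoffs of independent random pairs. Expand to second order in $u$. Up to terms that do not depend on $i$, the fitness is

$$\sum_jy_j\,[L(u_{ij})+Q(u_{ij})]+B\Big(\sum_jy_ju_{ij},\ \sum_{j,l}y_jy_lu_{jl}\Big)+O(\varepsilon^6).$$

The remainder is a polynomial in $y$ with coefficients $O(\varepsilon^6)$. Since $L(u^0_{ij})=0$, the first sum equals $-2\varepsilon^4\sum_jB(e_i,e_j)y_j+O(\varepsilon^6)$. The part of the $B$ term that depends on $i$ is

$$2\varepsilon^4\sum_jB(e_i,e_j)y_j+\varepsilon^5\sum_{j,l}(P_{ijl}-2P_{lij})y_jy_l+O(\varepsilon^6).$$

By (8), the total is $\varepsilon^5G_i(y)+O(\varepsilon^6)$. This proves the first claim.

Now take any interior solution. The constants below do not depend on $\varepsilon$, and $o(1)$ denotes terms vanishing as $t\to\infty$. By Lemma 2, eventually $|z^\perp|=O(\varepsilon^2)$. Hence $h_x'=h'+O(\varepsilon^2)$.

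For a $C^2$ function $\varphi$, let $\varphi(A)$ be the matrix obtained by applying $\varphi$ to each payoff. It commutes with averaging over tags, so it has no cross terms between $x^\parallel$ and $x^\perp$. Taylor expansion gives

$$\begin{aligned}x^\perp\!\cdot\varphi(A)x^\perp={}&\sum\varphi(w(\mu+\nu))z^\perp_\mu z^\perp_\nu+O(\varepsilon^2|z^\perp||x^\perp|)\\&+\varepsilon^3\sum\big[\varphi'(w)(P_{ij}+C_0\delta_{ij}\chi)\big](\mu+\nu)\,x^\perp_{i\mu}x^\perp_{j\nu}+O(\varepsilon^4|x^\perp|^2).\end{aligned}\tag{9}$$

The order $\varepsilon^2$ carries a factor $|z^\perp|$ because each of $e_i$ and $e_j$ depends on only one of the two types.

Take $\varphi=h_x$. The first term is at most $-c|z^\perp|^2$ by (7), and it absorbs the second up to $O(\varepsilon^4|x^\perp|^2)$. By the definition of $\chi$, the third is at most $\varepsilon^3[C-nC_0+O(\varepsilon^2)]\,|x^\perp|^2$, with $C$ independent of $C_0$. Fixing $C_0$ large, we obtain

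$$x^\perp\cdot Hx^\perp\le-c\,\varepsilon^3|x^\perp|^2 .\tag{10}$$

For general $\varphi$, (9) is $O(\varepsilon^4+\varepsilon^3|x^\perp|^2)\|\varphi\|_{C^2}$. It is also the difference between the expectations of $\varphi(\text{payoff})$ at $x$ and at $x^\parallel$. Replacing the $s-1$ payoffs in $\bar S$ one at a time, we find $h'_x-h'_{x^\parallel}=O(\varepsilon^4+\varepsilon^3|x^\perp|^2)$.

Since $u=O(\varepsilon^2)$, the fitness of type $i$ averaged uniformly over tags is therefore

$$\bar f_i=\sum_j\frac{y_j}{n}\sum_\mu h_x\big((w+u_{ij})(\mu)\big)=f_0+\varepsilon^5\big[G_i(y)+O(\varepsilon+|x^\perp|^2)\big],\tag{11}$$

with $f_0$ independent of $i$.

Introduce the geometric means $\hat y_i=n\prod_\mu x_{i\mu}^{1/n}\le y_i$ and their sum $\Gamma$. The function $\Gamma\le1$ is continuous on the closed simplex and equals 1 exactly on the diagonal. By (6),

$$\frac{d}{dt}\log\hat y_i=\bar f_i-y\cdot\bar f-x^\perp\cdot Hx^\perp+o(1).\tag{12}$$

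Since $\sum_iy_i(\bar f_i-y\cdot\bar f)=0$, we have

$$\Big|\sum_i\hat y_i(\bar f_i-y\cdot\bar f)\Big|\le C\varepsilon^5\min(\Gamma,1-\Gamma).$$

Together with (10) and (12), this yields

$$\dot\Gamma/\Gamma\ge c\,\varepsilon^3|x^\perp|^2-C\varepsilon^5(1-\Gamma)-o(1).\tag{13}$$

Fix a small $\zeta>0$. On the compact set $\Gamma\le1-\zeta$, the norm $|x^\perp|$ is bounded below. So for small $\varepsilon$, eventually $\Gamma\ge1-\zeta$. If $\zeta$ is small enough, this makes $|x^\perp|$ and $|y-\hat y/\Gamma|$ as small as we wish. By (11) and (12), $\hat y/\Gamma$ then solves $\mathrm{Rep}(G)$ in the time $\varepsilon^5t$ with errors below $\delta_1$. By Lemma 1(i) it eventually stays in $\mathcal K$.

All $y_i$ are now bounded below. The arithmetic and geometric means over tags thus differ by at most a quadratic term, so $1-\Gamma\le C|x^\perp|^2$. For small $\varepsilon$, (13) becomes $\dot\Gamma/\Gamma\ge c\,\varepsilon^3(1-\Gamma)-o(1)$. Hence $\Gamma\to1$, which proves the remaining claims. ∎

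*Step 4: all time scales.* The final game has one block of strategies for each $q\in\mathcal S\cup\{0\}$. Block 0 has one strategy per tag, and we put $\psi_0=0$. For $q\in\mathcal S$, block $q$ has the strategies $(i,\mu)$ of Step 3 for $s=q$. Phenotype $i$ consists of all strategies of principal type $i$, in any block and with any tag.

Fix a small $\rho>0$. Strategies in blocks $q,q'$ with tags $\mu,\nu$ both earn

$$(w+\rho\psi_q+\rho\psi_{q'})(\mu+\nu).$$

When $q=q'\neq0$, we add the term $u_{ij}(\mu+\nu)$ that Step 3 provides for $s=q$ and the function $w+2\rho\psi_q$. We take $\varepsilon$ small enough for Lemma 4 and Lemma 1(ii), and so that $|u_{ij}|\le\rho^2$. For small $\eta$ and $\rho$, all payoffs are within $\delta$ of 1.

Consider an interior solution at any $s\in\{2,\dots,\infty\}$. By Lemma 2, eventually $|z^\perp|=O(\rho)$, and so $h'_x=h'+O(\rho)$. Two strategies with the same tag, in blocks $q$ and $q'$, then differ in fitness by

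$$\rho\,[L_s(\psi_q)-L_s(\psi_{q'})]+O(\rho^2),$$

uniformly in $s$ and $\varepsilon$. By Lemma 3(i), for small $\rho$ all blocks but one die out exponentially. The survivor is block $s$ if $s\in\mathcal S$, and block 0 otherwise. The relative frequencies within it obey the equation of that block alone, with fitness errors that tend to zero.

If $s\notin\mathcal S$, Lemma 2 applies with arbitrarily small $\zeta$. The solution converges to the uniform state $x^*$ of block 0, which proves (b).

If $s\in\mathcal S$, Lemma 4 shows that the limit set lies on the diagonal of block $s$, with $y\in\mathcal K$. This set is compact and invariant, so it lies in the manifold given by Lemma 1(ii). That manifold is $\mathcal M_s$, which proves (a) and Theorem 2. ∎

Hyperbolic invariant sets survive small $C^1$ perturbations. So each $\mathcal M_s$ can be made to carry a limit cycle or a hyperbolic strange attractor, chosen separately for each $s\in\mathcal S$. For example, there is a partnership game that is chaotic at $s=10^6$, although at every other $s\ge2$ all its interior orbits converge to the same equilibrium. In particular, for each finite $s\ge2$ there are partnership games in which no function increases strictly along all nonconstant orbits. Fisher's theorem cannot be rescued by correcting the mean payoff for its variance or its higher moments.

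The scope of these results should be kept in mind. They concern $N\to\infty$ at fixed $s$, and they do not cover the background fitness also considered in [2]. The games of Theorem 2 are specially designed. They have many strategies, in a number that depends on $\mathcal S$, the targets and the accuracy, and the prescribed motion is slow. We do not claim that such behavior is typical, and we do not know the least number of strategies that it requires.

To conclude, the effect of the selection rate on the phase portrait of a two-strategy game is completely described by the signs of $\lambda_0$ and $\lambda_1$. With many strategies, knowing the long-run outcome under round robin and at every other $s\ge2$ does not determine even the qualitative behavior at the one remaining value. This holds even if the players have identical interests and all payoffs are nearly equal.

---

[1] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics* (Cambridge University Press, 1998).

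[2] C. P. Roca, J. A. Cuesta, and A. Sánchez, Phys. Rev. Lett. **97**, 158701 (2006); arXiv:q-bio/0606033.

[3] M. A. Nowak, A. Sasaki, C. Taylor, and D. Fudenberg, Nature **428**, 646 (2004).

[4] C. P. Roca, J. A. Cuesta, and A. Sánchez, *The importance of selection rate in the evolution of cooperation*, arXiv:q-bio/0512045.

[5] C. P. Roca, J. A. Cuesta, and A. Sánchez, Phys. Life Rev. **6**, 208 (2009).

[6] A. J. Robson and F. Vega-Redondo, J. Econ. Theory **70**, 65 (1996).

[7] A. Traulsen, M. A. Nowak, and J. M. Pacheco, J. Theor. Biol. **244**, 349 (2007).

[8] C. Hauert and J. Miękisz, Phys. Rev. E **98**, 052301 (2018).

[9] M. E. Schaffer, J. Theor. Biol. **132**, 469 (1988).

[10] C. Hilbe, Bull. Math. Biol. **73**, 2068 (2011).

[11] S. Smale, J. Math. Biol. **3**, 5 (1976).

[12] G. P. Andrade, R. Frongillo, and G. Piliouras, *Learning in matrix games can be arbitrarily complex*, arXiv:2103.03405.

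[13] J. Buhler, R. Graham, and A. Hales, Am. Math. Monthly **125**, 387 (2018).

[14] T. G. Kurtz, J. Appl. Probab. **7**, 49 (1970).

[15] C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre, Commun. Math. Phys. **22**, 89 (1971).

[16] S. Karlin and H. M. Taylor, *A First Course in Stochastic Processes*, 2nd ed. (Academic Press, 1975).

[17] V. Losert and E. Akin, J. Math. Biol. **17**, 241 (1983).

[18] M. D. Korzukhin, in *Oscillatory Processes in Biological and Chemical Systems* (Nauka, Moscow, 1967).

[19] N. Fenichel, Indiana Univ. Math. J. **21**, 193 (1971); J. Differential Equations **31**, 53 (1979).

[20] J. H. Gillespie, Genetics **76**, 601 (1974).
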